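# On Time Varying Undirected Graphs Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering the graph of a time-varying Gaussian distribution assume that the covariance matrix is smooth in time or constant on blocks. In this paper, we show that neither is needed. Suppose that the signs of the precision matrix persist over a window, while its entries change arbitrarily between observations. For fixed maximum degree $d$, the window length needed to find the edges of strength $\kappa$ among $p$ nodes is then of exact order $\kappa^{-2}(\log(1/\kappa))^{(d-1)/2}\log p$. Without a condition on signs, an entry that is itself twice differentiable can be estimated at the rate $n^{-2/5}$, up to logarithms, however the other edge weights behave. For growing degree we give a polynomial time procedure. It yields the conclusion of the main theorem of Kolar and Xing (2011) without irrepresentability, for weaker edges, and with $n\gtrsim d^{3/2}\log p$ in place of $n\gtrsim d^3(\log p)^{3/2}$.

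## 1 Introduction

Undirected graphs are a standard summary of the dependence among many variables. For a Gaussian vector with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$, the graph on $V=\{1,\dots,p\}$ joins $a$ and $b$ when $\omega_{ab}\neq0$, that is, when the two coordinates are dependent given the others. From an i.i.d. sample, a sparse graph can be recovered even if $p$ far exceeds the sample size (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011).

Zhou et al. (2008) let the distribution depend on time. In their model one observes independent vectors
$$x^i\sim\mathcal N(0,\Sigma^{t_i}),\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$
Kolar and Xing (2011) studied recovery of the edge set $E^\tau$ of $\Omega^\tau$ at a given time $\tau$. Their Theorem 1 assumes bounded eigenvalues and absolute row sums of $\Sigma^t$, two bounded derivatives for each of its entries, and an irrepresentable condition. If the degrees are at most $d$ and $n\gtrsim d^3(\log p)^{3/2}$, their estimator returns no false edge and finds every edge with $|\omega^\tau_{ab}|\gtrsim n^{-1/3}\sqrt{\log p}$.

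Later work improved the rate and kept the smoothness. Wang and Kolar (2014) obtained the threshold $n^{-2/5}\sqrt{\log p}$ for a fixed graph, when $n\gtrsim d^{5/2}(\log p)^{5/4}$. Lu et al. (2018) replaced irrepresentability by a bound on the $\ell_1$ norms of the columns of $\Omega^t$ and attained the minimax entrywise rate $(\log(np)/n)^{2/5}$. Dependent observations and separated change points are treated by Chen et al. (2013), Kolar and Xing (2012) and Xu et al. (2020). Closest to our setting, Tran et al. (2020) recover a fixed graph under arbitrary changes between blocks, but each block must contain more than $3d$ identically distributed observations. Zhang et al. (2021) pool small samples from random perturbations of one precision matrix and work with the pooled covariance.

These methods all average covariance matrices, and averaging creates false edges. Let $x_a=\theta_iz+\epsilon_a$ and $x_b=\theta_iz+\epsilon_b$, where $z,\epsilon_a,\epsilon_b$ are independent standard normal and $\theta_i$ alternates between two positive values. The nodes $a$ and $b$ are never adjacent, yet their pooled partial covariance is the variance of the $\theta_i$. This spurious dependence vanishes at $z=0$, and our first two procedures exploit that fact.

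The main contribution of the paper is a recovery theorem with no smoothness and no repeated observations (Theorem 1), with a lower bound that matches it for every fixed degree (Theorem 6). Theorem 5 treats entries that change sign, and asks for differentiability only of the entry being estimated. The constants in these results grow quickly with $d$. Theorem 8 covers growing degree, and its Corollary 9 strengthens the guarantee of Kolar and Xing (2011) over its whole range. Our estimators differ from theirs.

Several tools are borrowed. Kernels with a sharp frequency cutoff are classical (Davis, 1975), and they give similar logarithmic factors for Gaussian location mixtures (Kim, 2014; Kim and Guntuboyina, 2022). Observations with nearly degenerate regressors are used to identify random coefficient models by Graham and Powell (2012). The search over pairs of conditioning sets follows Bresler et al. (2008) and Misra et al. (2020).

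### 1.1 Notation

We write $\Sigma^i,\Omega^i$ for $\Sigma^{t_i},\Omega^{t_i}$, and $\Omega_a$ for a column of $\Omega$. The neighborhood of $a$ at time $\tau$ is $N_a$. The window $W$ consists of the $m\geq3$ indices whose times are nearest to $\tau$. We put $h=m/n$ and $\operatorname{avg}=m^{-1}\sum_{i\in W}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|A\|_{(d)}$ is the largest spectral norm of a $d\times d$ submatrix of $A$. Throughout, $p\geq3$ and $1\le d<p$. Positive constants $c,C$ depend only on the eigenvalue bound $\Lambda$ below, while $c_d,C_d$ may also depend on $d$. Their values can change between occurrences.

## 2 Neighborhood selection at the origin

In this section, we recover the graph when the edge weights have no regularity in time. The first assumption is used throughout the paper.

**Assumption C:** The eigenvalues of $\Sigma^\tau$ and of all $\Sigma^i$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda>1$, and $|N_a|\le d$ for all $a$.

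Fix a target edge strength $\kappa\in(0,1)$ and set
$$D=2\Lambda(8\pi\Lambda)^{3d/2},\quad \lambda=\frac{\kappa}{8\Lambda D},\quad H_0^2=8\Lambda\log(4dD^2),\quad H^2=H_0^2+8\Lambda\log\frac{8\Lambda^3}{\kappa}.$$
For $z\in\mathbb R^k$ let $K_R(z)=\int_{\|v\|\le R}\cos(v'z)\,dv$, with $K_R=1$ if $k=0$. For disjoint sets $\{a\},\{b\},F,A$ define
$$Z_a(b;F,A)=\operatorname{avg}\,x_a^ix_b^i\,K_H(x_F^i)K_{H_0}(x_A^i),$$
$$M_a(b;F)=\min_{|S|\le d}\ \max_{|T|\le d}|Z_a(b;F,S\cup T)|,$$
where $S,T\subseteq V\setminus(F\cup\{a,b\})$.

For each node $a$, start from $F=\emptyset$. While $|F|<d$ and $\max_bM_a(b;F)>2\lambda$, add a maximizing $b$ to $F$. The estimate $\hat E^\tau$ joins $a$ to the members of its final set $F$. The computation takes $mp^{O(d)}$ kernel evaluations.

The next assumption replaces smoothness. For $a\ne b$ let $\bar\omega^i_{ab}=\omega^i_{ab}$ if $\omega^i_{ab}\omega^\tau_{ab}>0$, and let $\bar\omega^i_{ab}=0$ otherwise.

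**Assumption P:** The sign pattern of $\Omega^\tau$ approximately persists over the window:
$$\eta:=\max_a\operatorname{avg}\Big(\sum_{b\ne a}(\omega^i_{ab}-\bar\omega^i_{ab})^2\Big)^{1/2}\le\frac{\kappa}{32\Lambda^2D^2}.$$

We have $\eta=0$ if no edge outside $E^\tau$ appears in the window and no edge reverses its sign. The diagonal entries and the sizes of the weights may jump at every observation.

**Theorem 1.** *Let the sample follow the model (1), and let the assumptions **C** and **P** hold. There is a constant $C$ such that, if*
$$m\ \ge\ C^d\,\kappa^{-2}\Big(1+\frac{\log(1/\kappa)}d\Big)^{(d-1)/2}\log p, \tag{2}$$
*then with probability at least $1-p^{-2}$,*
$$\{(a,b):a\ne b,\ \operatorname{avg}|\omega^i_{ab}|\ge\kappa\}\ \subseteq\ \hat E^\tau\ \subseteq\ E^\tau .$$

If $d$ is fixed and the signs persist over an interval of fixed length, the detectable strength is of order
$$(\log n)^{(d-1)/4}\sqrt{(\log p)/n}.$$
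This is polynomially smaller than the thresholds quoted in Section 1, although neither smoothness nor irrepresentability is assumed. Those results do allow sign changes, which we take up in Section 3. The logarithmic excess over the i.i.d. rate is necessary, with exactly this exponent, by Theorem 6.

Independence enters the proof only through Bernstein's inequality, which also holds for martingale differences under conditional moment bounds. The theorem therefore remains true if $x^i$ is $\mathcal N(0,\Sigma^i)$ given the past, where $\Sigma^i$ is any function of the past such that **C** and **P** hold almost surely.

### 2.1 Proof of Theorem 1

We first show that the kernels suppress the coordinates to which they are applied.

**Lemma 2.** *Let $x\sim\mathcal N(0,\Sigma)$ with eigenvalues in $[1/\Lambda,\Lambda]$. Let $\{b\},F,A$ be disjoint, with $|F|+|A|\le3d$, and put $J(r)=\mathbb E[(r'x)x_bK_H(x_F)K_{H_0}(x_A)]$. Then $|J(r)|\le D\|r\|$, $J(e_b)\ge1/D$, and*
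$$|J(e_c)|\le\frac1{4dD}\quad(c\in A),\qquad |J(e_c)|\le\frac{\kappa}{32\Lambda^3dD}\quad(c\in F).$$

*Proof.* Let $U=F\cup A$, $k=|U|$ and $Q=v'\Sigma_{UU}v$. By Fubini's theorem, $J(r)$ is the integral over $\{\|v_F\|\le H,\ \|v_A\|\le H_0\}$ of
$$g_r(v)=\mathbb E[(r'x)x_be^{\mathrm iv'x_U}]=\{r'\Sigma e_b-\operatorname{Cov}(r'x,v'x_U)\operatorname{Cov}(x_b,v'x_U)\}e^{-Q/2}.$$
We have $|g_r(v)|\le\Lambda\|r\|(1+Q)e^{-Q/2}\le2\Lambda\|r\|e^{-\|v\|^2/(4\Lambda)}$. Hence, for $R\ge0$,
$$\int_{\|v\|\ge R}|g_r|\le D\|r\|e^{-R^2/(8\Lambda)}. \tag{3}$$
The case $R=0$ is the first claim.

For $c\in U$, the function $g_{e_c}$ is the derivative of $\operatorname{Cov}(x_b,v'x_U)e^{-Q/2}$ with respect to $v_c$. Its integral over $v_c\in\mathbb R$ is therefore zero. For $c\in A$ it follows that $-J(e_c)$ is the integral over $\{\|v_F\|\le H,\ \|v_A\|>H_0\}$, and (3) applies with $R=H_0$. For $c\in F$ the same argument applies with $R=H$.

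Finally,
$$\int_{\mathbb R^k}g_{e_b}=(2\pi)^{k/2}(\det\Sigma_{UU})^{-1/2}\operatorname{Var}(x_b\mid x_U)\ge\Lambda^{-k/2-1}\ge2/D.$$
By (3), restricting the domain changes this by at most $1/(4dD)$. □

Consider the event
$$\mathcal E=\{|Z_a(b;F,A)-\mathbb EZ_a(b;F,A)|\le\lambda/2\ \text{ for all }a,b,\ |F|\le d-1,\ |A|\le2d\}.$$

**Proposition 3.** *Under the assumptions of Theorem 1, both inclusions of the theorem hold on $\mathcal E$.*

*Proof.* Fix $a$ and put $\theta^i_c=-\bar\omega^i_{ac}/\omega^i_{aa}$. Regression on the other coordinates gives
$$x^i_a=\sum_{c\in N_a}\theta^i_cx^i_c+(r^i)'x^i+\epsilon^i,$$
where $\epsilon^i$ is centered and independent of those coordinates. Here $|\theta_c^i|\le\Lambda^2$ and $\operatorname{avg}\|r^i\|\le\Lambda\eta$. For each $c$, the nonzero numbers $\theta^i_c$ have a common sign.

Suppose that the current set satisfies $F\subseteq N_a$ and $|F|\le d-1$. Let $\mu=\max_{c\in N_a\setminus F}\operatorname{avg}|\theta_c^i|$, with $\mu=0$ if $F=N_a$. Write $J^i$ for the functional of Lemma 2 at time $t_i$. Whenever $F\cup A\cup\{b\}\supseteq N_a$,
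$$|Z_a(b;F,A)-\operatorname{avg}\theta^i_bJ^i(e_b)|\le\frac\mu{4D}+\frac\lambda4+\frac\lambda4+\frac\lambda2 .$$
The four terms come from $A$, from $F$, from $r^i$ and from $\mathcal E$.

If $b\notin N_a$, the choice $S=N_a\setminus F$ gives
$$M_a(b;F)\le\mu/(4D)+\lambda. \tag{4}$$
If $b^*\in N_a\setminus F$ attains $\mu$, then for every $S$ we may take $T=N_a\setminus(F\cup\{b^*\})$. The common sign and the bound $J^i(e_{b^*})\ge1/D$ give
$$M_a(b^*;F)\ge3\mu/(4D)-\lambda. \tag{5}$$
If a non-neighbor has score above $2\lambda$, then $\mu/(4D)>\lambda$ by (4), and (5) shows that $b^*$ has a strictly larger score. By induction, only neighbors are added.

If the procedure stops with $|F|=d$, then $F=N_a$. Otherwise (5) gives $\mu\le4D\lambda=\kappa/(2\Lambda)$. In both cases, every $c\notin F\cup\{a\}$ has $\operatorname{avg}|\omega_{ac}^i|\le\Lambda\mu+\eta<\kappa$. □

**Proposition 4.** *Under the assumptions of Theorem 1, $\mathbb P[\mathcal E]\ge1-p^{-2}$.*

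*Proof.* Let $v_0$ be the volume of the frequency domain in Lemma 2. A ball of radius $R$ in $\mathbb R^j$ has volume at most $(2\pi eR^2/j)^{j/2}$, and $(d/j)^j\le e^d$. Also $H_0^2\le Cd$ and $H^2\le C(d+\log(1/\kappa))$. Since $|F|\le d-1$,
$$v_0\le C^d\big(1+\log(1/\kappa)/d\big)^{(d-1)/2}.$$
The product of the two kernels is bounded by $v_0$, and its squared $L^2$ norm is $(2\pi)^kv_0$ by Plancherel's identity. The density of $(x_a,x_b,x_U)$ is at most $C^d\exp\{-(x_a^2+x_b^2)/(2\Lambda)\}$. Each summand $Y$ of $Z_a$ therefore satisfies
$$\mathbb E|Y|^j\le j!\,C^dv_0(\Lambda v_0)^{j-2},\qquad j\ge2.$$
Bernstein's inequality bounds the deviation by $C^d(\sqrt{v_0t/m}+v_0t/m)$, except with probability $2e^{-t}$. There are at most $p^{3d+1}$ statistics. Take $t=(3d+4)\log p$ and use (2). □

Propositions 3 and 4 together prove Theorem 1.

## 3 Curvature estimation

We now allow the weights to change sign. The Hessian of a centered Gaussian density at the origin is $-\Omega$ times the value of the density there. Pooling Hessians thus averages precision matrices, with weights that can themselves be estimated.

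Fix $a\ne b$, and put $R^2=4\Lambda\log m$ and $\phi_i=(1,(t_i-\tau)/h)'$. For $A\subseteq V$ let $U=A\cup\{a,b\}$ and $K^{ab}_R(x_U)=\int_{\|v\|\le R}v_av_b\cos(v'x_U)\,dv$. Define
$$\hat G=\operatorname{avg}\phi_i\phi_i'K_R(x_U^i),\qquad \hat g=\operatorname{avg}\phi_iK^{ab}_R(x_U^i),\qquad\hat\omega(A)=e_1'\hat G^{-1}\hat g,$$
with $\hat\omega(A)=0$ if $\hat G$ is singular. The estimator is $\hat\omega_{ab}=\hat\omega(\hat S)$, where $\hat S$ minimizes $\max_{|T|\le2d}|\hat\omega(S\cup T)-\hat\omega(S)|$ over $|S|\le2d$.

Its bias is governed by
$$B_{ab}=\min_{u\in\mathbb R}\operatorname{avg}|\omega^i_{ab}-\omega^\tau_{ab}-u(t_i-\tau)|,\qquad\zeta^2=\max_a\operatorname{avg}\sum_{c\notin N_a\cup\{a\}}(\omega^i_{ac})^2 .$$
The first quantity involves only the entry being estimated. The second vanishes if no edge outside $E^\tau$ appears in the window.

**Theorem 5.** *Let the assumption **C** hold, and suppose that $\varepsilon:=\{(\log m)^{2d+3}(\log p)/m\}^{1/2}\le c_d$. With probability at least $1-p^{-2}$, for all $a\neq b$,*
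$$|\hat\omega_{ab}-\omega^\tau_{ab}|\le C_d(B_{ab}+\zeta^2+\varepsilon).$$

Suppose that $d$ is fixed and new edges emerge at a bounded speed, so that $\zeta=O(h)$. Choose $h$ so that $h^2\asymp\varepsilon$. Every entry with a bounded second derivative is then estimated with error
$$O\big(\{(\log n)^{2d+3}(\log p)/n\}^{2/5}\big),$$
even if the diagonal and the other edges of $E^\tau$ jump at every step, with arbitrary edge signs. Thresholding classifies all such pairs at a signal level that is $o(n^{-1/3}\sqrt{\log p})$.

### 3.1 Proof of Theorem 5

All sets used have $|U|\le4d+2$. Put $\pi_i=(2\pi)^{|U|/2}(\det\Sigma^i_{UU})^{-1/2}$, which lies in $[c_d,C_d]$. Integrating the characteristic function gives
$$|\mathbb EK_R(x^i_U)-\pi_i|\le C_d/m,\qquad\big|\mathbb EK_R^{ab}(x^i_U)-\pi_i[(\Sigma_{UU}^i)^{-1}]_{ab}\big|\le C_d/m .$$
Both kernels are bounded by $C_dR^{4d+4}$. By Plancherel's identity and the boundedness of the density, their second moments are at most $C_dR^{4d+6}$. Bernstein's inequality and a union bound show that, with probability at least $1-p^{-2}$, for all $a,b,U$,
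$$\|\hat G-\operatorname{avg}\pi_i\phi_i\phi_i'\|+\big\|\hat g-\operatorname{avg}\pi_i\phi_i[(\Sigma_{UU}^i)^{-1}]_{ab}\big\|\le C_d\varepsilon. \tag{6}$$
The matrix $\operatorname{avg}\phi_i\phi_i'$ has trace at most 2 and determinant $(m^2-1)/(12m^2)$. Its eigenvalues are thus bounded away from zero, and $\|\hat G^{-1}\|\le C_d$ when $\varepsilon$ is small enough.

Let $S^*=N_a\cup N_b$ and suppose that $A\supseteq S^*$. The identity
$$(\Sigma_{UU})^{-1}=\Omega_{UU}-\Omega_{UU^c}(\Omega_{U^cU^c})^{-1}\Omega_{U^cU}$$
and the Cauchy–Schwarz inequality give $\operatorname{avg}|[(\Sigma^i_{UU})^{-1}]_{ab}-\omega^i_{ab}|\le\Lambda\zeta^2$.

Let $u$ attain $B_{ab}$ and put $\beta=(\omega_{ab}^\tau,uh)'$. Since $\operatorname{avg}|\phi_i'\beta|\le\Lambda+B_{ab}\le3\Lambda$, we have $\|\beta\|\le C$. Now (6) bounds $\|\hat g-\hat G\beta\|$ and yields
$$|\hat\omega(A)-\omega^\tau_{ab}|\le\varepsilon':=C_d(B_{ab}+\zeta^2+\varepsilon).$$
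The criterion that defines $\hat S$ is therefore at most $2\varepsilon'$ at $S^*$, and hence at $\hat S$. Taking $T=S^*$ gives $|\hat\omega(\hat S)-\omega_{ab}^\tau|\le3\varepsilon'$. □

## 4 Lower bounds

The logarithmic factors above are a cost of the problem itself.

**Theorem 6.** *Fix $d\ge1$ and $\Lambda>1$. Let $\kappa\le c_d$ and $p\ge C_d$, and consider any estimator of $E^\tau$ based on the whole sample.*

*(i) Suppose that $m\le c_d\kappa^{-2}(\log(1/\kappa))^{(d-1)/2}\log p$. Then the estimator fails with probability at least $1/2$ under some model satisfying **C**, in which every $\Omega^i$, $i\in W$, has the sign pattern of $\Omega^\tau$ and all its nonzero entries have absolute value at least $\kappa$.*

*(ii) Suppose that $n\le c_d\kappa^{-5/2}(\log(1/\kappa))^{(d-1)/2}\log p$. Then, under some model satisfying **C** with $\zeta=0$, with probability at least $1/2$ the estimator misclassifies a pair that has $\sup_t|\ddot\omega^t_{ab}|\le1$ and $|\omega^\tau_{ab}|\in\{0,\kappa\}$.*

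The models in (i) have $\eta=0$, so Theorem 1 recovers their graphs exactly under (2). For fixed $d$ and $\Lambda$, the minimax window length is therefore
$$m^*\asymp\kappa^{-2}\,(\log(1/\kappa))^{(d-1)/2}\,\log p .$$
Part (ii) shows that, in the setting of Theorem 5, a power of the logarithm that grows linearly in $d$ is unavoidable.

### 4.1 Proof of Theorem 6

We construct fluctuating weights that imitate an edge everywhere except near the origin. Put $q=d-1$. Let $f_{\psi,s,\Theta}(y,z)$, for $y\in\mathbb R^2$ and $z\in\mathbb R^q$, be the density of
$$z\sim\mathcal N(0,s^{-1}I),\qquad y\mid z\sim\mathcal N(\Theta z,P_\psi^{-1}),\qquad P_\psi=\begin{pmatrix}1&-\psi\\-\psi&1\end{pmatrix}.$$
Its precision matrix is
$$\begin{pmatrix}P_\psi&-P_\psi\Theta\\-\Theta'P_\psi&sI+\Theta'P_\psi\Theta\end{pmatrix}.$$
We take $0\le\psi\le\kappa$ and $(s,\Theta)\in\mathcal B=[1,1+\delta]\times[\delta,2\delta]^{2\times q}$. If $\delta=\delta(d,\Lambda)$ and then $\kappa$ are small enough, the eigenvalues lie in $[1/\Lambda,\Lambda]$. The $(1,2)$ entry is $-\psi$. Every other entry, apart from its transpose, has a fixed sign and absolute value at least $\delta^2\ge\kappa$.

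**Lemma 7.** *There are probability measures $\Pi_\psi$ on $\mathcal B$, $0\le\psi\le\kappa$, such that $g_1=\int f_{\psi,s,\Theta}\,d\Pi_0$ and $g_0=\int f_{0,s,\Theta}\,d\Pi_\psi$ satisfy*
$$\int(g_1-g_0)^2/g_0\le C_d\,\kappa^2(\log(1/\kappa))^{-q/2}.$$

*Proof.* Let $\xi=(y-\Theta z)_1(y-\Theta z)_2$. Then
$$f_{\psi,s,\Theta}/f_{0,s,\Theta}=\sqrt{1-\psi^2}\,e^{\psi\xi}=1+\psi\xi+r.$$
Under $f_{0,s,\Theta}$, the variable $\xi$ is a product of two independent standard normal variables and is independent of $z$. Hence $\mathbb E\xi^2=1$ and $\mathbb Er^2\le C\psi^4$ for $\psi\le1/4$. This settles the case $q=0$, so let $q\ge1$.

*A function concentrated near the origin.* Let $J=\lfloor\log(1/\kappa)/(8q)\rfloor$, let $T_J$ be the Chebyshev polynomial, and put
$$P(u)=\frac{1-T_J(2u-1)}{2J^2(1-u)},\qquad k(z)=P(u)^q=\sum_{j=0}^{qJ}k_ju^j,\qquad u=e^{-\delta\|z\|^2/(2qJ)}.$$
On $[-1,1]$ we have $|T_J|\le1$ and $|T_J'|\le J^2=T_J'(1)$. Thus $P(1)=1$ and $0\le P(u)\le\min\{1,J^{-2}(1-u)^{-1}\}$ on $[0,1]$. Since $J^2(1-u)\ge c_d\min\{J^2,J\|z\|^2\}$, a standard normal $z$ satisfies
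$$\mathbb Ek(z)^2\le C_dJ^{-4q}+C_d\int\min\{1,(J\|z\|^2)^{-2q}\}\,dz\le C_dJ^{-q/2}. \tag{7}$$
By the Chebyshev recursion, the absolute coefficients of $T_J(2u-1)$ sum to at most $7^J$. Division by $1-u$ takes partial sums of coefficients, so the same bound holds for $P$. Therefore $\sum_j|k_j|\le7^{qJ}\le\kappa^{-1/4}$.

Let $\gamma_s$ be the density of $\mathcal N(0,s^{-1}I_q)$, and define
$$G(s)=\tfrac12s^{-q/2}\sum_jk_j\mathbf 1\{s-1<j\delta/(qJ)\}.$$
Then $|G|\le\kappa^{-1/4}$ on $[1,1+\delta]$. Since $\sum_jk_j=1$, direct integration gives
$$\|z\|^2\int_1^{1+\delta}G(s)\gamma_s(z)\,ds=(1-k(z))\gamma_1(z). \tag{8}$$

*The priors.* Fix a smooth probability density $\nu$ supported in the interior of $[\delta,2\delta]^{2\times q}$. Let $\mathcal D=\sum_j\partial_{\theta_{1j}}\partial_{\theta_{2j}}$ and $w=\sqrt\kappa$. Under $\Pi_0$, with probability $1-w$ we set $s=1$ and draw $\Theta$ from $\nu$. Otherwise we draw $(s,\Theta)$ uniformly from $\mathcal B$. Put
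$$d\Pi_\psi=d\Pi_0+(1-w)\psi\,G(s)\,\mathcal D\nu(\Theta)\,ds\,d\Theta .$$
The added term has total mass zero, and its density is at most $C_d\kappa^{3/4}$ in absolute value. For small $\kappa$ this is below half the density of the uniform part. So $\Pi_\psi$ is a probability measure and $\Pi_\psi\ge\Pi_0/2$. In particular $g_0\ge g/2$, where $g=\int f_{0,s,\Theta}\,d\Pi_0$.

*The divergence.* We have $\mathcal Df_{0,s,\Theta}=\|z\|^2\xi f_{0,s,\Theta}$. Integration by parts and (8) give
$$g_0-g=(1-w)\psi(1-k(z))\int\xi f_{0,1,\Theta}\,\nu(\Theta)\,d\Theta .$$
Hence $g_1-g_0=\int(\psi\xi\chi+r)f_{0,s,\Theta}\,d\Pi_0$, where $\chi=k(z)$ if $s=1$ and $\chi=1$ otherwise. By the Cauchy–Schwarz inequality,
$$\int\frac{(g_1-g_0)^2}{g_0}\le2\,\mathbb E(\psi\xi\chi+r)^2\le4\kappa^2\big(\mathbb Ek(z)^2+w\big)+C\kappa^4 .$$
The bound (7) completes the proof. □

To prove (i), form $M=\lfloor p/(d+1)\rfloor$ independent groups of $d+1$ nodes, and let any remaining coordinates be independent standard normal. Give each group an independent fair bit. At each time in the window, and at $\tau$, draw its parameters afresh as follows. If the bit is 1, use $f_{\kappa,s,\Theta}$ with $(s,\Theta)\sim\Pi_0$. If it is 0, use $f_{0,s,\Theta}$ with $(s,\Theta)\sim\Pi_\kappa$. Outside the window let $\Sigma^i=I$. Every realization belongs to the class in (i), and $E^\tau$ determines the bits.

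By Lemma 7, the Kullback–Leibler divergence between the two laws of a group's data is at most $C_dm\kappa^2(\log(1/\kappa))^{-q/2}\le\frac12\log M$. Any test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). The posterior factorizes over the groups, so all bits are recovered with probability at most $(1-M^{-1/2}/4)^M$. This is at most $1/2$ for $M\ge8$, which proves (i).

For (ii), use the same construction at all times, with $\kappa$ replaced by
$$\psi(t)=\kappa\big(1-(t-\tau)^2/(6\kappa)\big)_+^3$$
in $f_{\kappa,s,\Theta}$ and $\Pi_\kappa$. Then $|\ddot\psi|\le1$ and $\zeta=0$. The two laws agree whenever $\psi(t_i)=0$, so at most $5n\sqrt\kappa+1$ observations contribute to the divergence. The preceding argument applies. □

## 5 Blockwise estimation

This section gives a procedure whose sample size and running time are polynomial in $d$. It needs some stability of the covariance, but only over short runs of observations. As in Kolar and Xing (2011), we bound the degree at the sampling times.

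**Assumption G:** The graph of each $\Omega^i$, $i\in W$, has degree at most $d$.

Let $s=\lceil36\Lambda^8\rceil d$ and $\ell_0=50s$, and choose $\ell_0\le\ell\le m$. Split $W$ into $L$ blocks of consecutive indices with lengths in $[\ell,2\ell]$. Put
$$\rho_k=\max_{i,j\in\text{block }k}\|\Sigma^i-\Sigma^j\|_{(d)},\qquad\rho^2=L^{-1}\sum_k\rho_k^2 .$$
Changes between blocks do not enter $\rho$. We estimate $\sum_{i\in W}w_i\Omega^i$ for given weights with $|w_i|\le1/m$. Fold $f$ consists of the indices congruent to $f$ modulo 5. The constants $c_0$ and $C_0$ below depend only on $\Lambda$ and are fixed in the proof.

*Selection.* For $j\in A$ and $c\notin A$, let $\hat\gamma^{k,f}_{jc}(A)$ be the coefficient of $x_j$ in the least squares regression of $x_c$ on $x_A$, computed from fold $f$ of block $k$. Let $I_k(A)$ indicate that the designs in folds 1 and 2 both have smallest singular value at least $c_0\sqrt\ell$. Define
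$$\hat Q_A(j,c)=L^{-1}\sum_kI_k(A)\,\hat\gamma_{jc}^{k,1}(A)\,\hat\gamma_{jc}^{k,2}(A).$$
For each $a$, start from any set $T\ni a$ of size $s+1$ and repeat the following steps $\lceil6\Lambda^2\log m\rceil$ times.

1. Add the $d$ nodes $c\notin T$ with the largest $\hat Q_T(a,c)$, obtaining $T'$.
2. With $A=T'\setminus\{a\}$, delete the $d$ nodes $j\in A$ with the smallest $\hat Q_A(j,a)$, obtaining the new $T$.

Call the result $T_a$. If $p\le s+d+1$, simply take $T_a=V$.

*Estimation.* Given $a,b$, let $U=T_a\cup T_b$. Split each block into cells of consecutive indices with lengths in $[\ell_0,2\ell_0]$. In a cell, let $X$ be the $r\times|U|$ data matrix from fold 3, and put $\hat u=(r-|U|-1)(X'X)^{-1}e_a$, extended by zeros. Define $\hat v$ in the same way from fold 4 and $e_b$. Set
$$Y=\sum_{i\in\text{cell}\,\cap\,\text{fold }0}w_i\{\hat u_b+\hat v_a-(\hat u'x^i)(\hat v'x^i)\}.$$
Clip $Y$ to $[-R,R]$, where $R=C_0d/m+(m\log p)^{-1/2}$, and sum over cells. Run both stages for the five cyclic relabelings of the folds, and add the five results to obtain $\tilde\omega_{ab}$.

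The first stage adapts subspace pursuit (Dai and Milenkovic, 2009), with an enlarged support as in Jain et al. (2014). The second combines the bias correction of Janková and van de Geer (2015) with the double cross-fitting of Newey and Robins (2018).

**Theorem 8.** *Under the assumptions **C** and **G**, the procedure runs in time polynomial in $m$ and $p$, and with probability at least $1-p^{-2}$,*
$$\max_{a,b}\Big|\tilde\omega_{ab}-\sum_{i\in W}w_i\omega^i_{ab}\Big|\le C\Big\{\Big(1+\frac d{\sqrt\ell}\Big)\sqrt{\frac{\log p}m}+\frac{d\log p}m+\rho^2+\zeta^2\Big\}.$$

For example, let $d$ be fixed, let $\zeta=O(h)$, and let the entries of $\Sigma^t$ be Hölder continuous with exponent $1/5$. With $\ell=\ell_0$ we have $\rho^2=O(n^{-2/5})$. Local linear weights then give the rate $((\log p)/n)^{2/5}$ for every entry with a bounded second derivative. Lu et al. (2018) assume two derivatives for all entries to reach this rate.

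**Corollary 9.** *Let **C** and **G** hold, and let $|\ddot\sigma^t_{ab}|\le M_\Sigma$ for all $a,b,t$. There is $C_1=C_1(\Lambda,M_\Sigma)$ such that the following holds for $n\ge C_1d^{3/2}\log p$. With probability at least $1-p^{-2}$, a polynomial time estimator returns no false edge and finds every edge with*
$$|\omega^\tau_{ab}|\ge C_1\kappa_n,\qquad\kappa_n=d^{1/5}\Big(\frac{\log p}n\Big)^{2/5}+d\Big(\frac{\log p}n\Big)^{2/3}.$$

These hypotheses are among those of Theorem 1 of Kolar and Xing (2011), whose eigenvalue and degree bounds we read as including the time $\tau$. In their range $n\ge d^3(\log p)^{3/2}$ we have $\kappa_n\le2n^{-1/3}(\log p)^{3/10}$, and the gain is polynomial in $n$ for bounded degree.

### 5.1 Proof of Theorem 8 and Corollary 9

Splitting into $d\times d$ pieces shows that a submatrix of $A$ with at most $Cd$ rows and columns has norm at most $C'\|A\|_{(d)}$. Consequently, two precision matrices that satisfy our eigenvalue and degree bounds obey
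$$\|\Omega_a-\tilde\Omega_a\|\le C\|\Sigma-\tilde\Sigma\|_{(d)}. \tag{9}$$
Indeed, $\Delta=\Omega_a-\tilde\Omega_a$ has at most $2d+1$ nonzero entries and $\Delta'\Sigma\Delta=\Delta'(\tilde\Sigma-\Sigma)\tilde\Omega_a$.

Let $\Sigma_k$ and $\Omega_k$ be the matrices at the first index of block $k$. Define
$$f_k(u)=(u-\Omega_ke_a)'\Sigma_k(u-\Omega_ke_a),\qquad\Phi_a(T)=L^{-1}\sum_k\min_{\operatorname{supp}u\subseteq T}f_k(u),$$
$$\varepsilon=\rho^2+d\sqrt{\frac{\log p}{m\ell}}+\frac{d\log p}m .$$
For $T\ni a$, the minimizer is $u_k(T)=[(\Sigma_k)_{TT}]^{-1}e_a$, extended by zeros. The next two statements concern one labeling of the folds and are proved in the supplementary material.

**Proposition 10.** *With probability at least $1-p^{-5}$, $\max_a\Phi_a(T_a)\le C(\varepsilon+\zeta^2)$.*

**Proposition 11.** *Given folds 1 and 2, with probability at least $1-p^{-5}$, for all $a,b$ the sum of the clipped cell estimates differs from $\sum_{i\in W\cap\,\mathrm{fold}\,0}w_i\omega^i_{ab}$ by at most*
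$$C\Big\{\sqrt{(\log p)/m}+d(\log p)/m+\rho^2+\max_c\Phi_c(T_c)\Big\}.$$

Adding over the five labelings proves Theorem 8, since $10p^{-5}\le p^{-2}$.

We turn to the corollary, and let constants depend also on $M_\Sigma$. For unit vectors $u,v$ with at most $d$ nonzero entries, $f(t)=u'\Sigma^tv$ satisfies $|\ddot f|\le M_\Sigma d$, and $|f|\le\Lambda$ on the grid. Every $t$ lies in a subinterval of $[0,1]$ of length $d^{-1/2}$, which contains two grid points at least $d^{-1/2}/2$ apart. The mean value theorem gives $|\dot f(t)|\le(4\Lambda+M_\Sigma)\sqrt d$. Thus $\|\Sigma^t-\Sigma^{t'}\|_{(d)}\le C\sqrt d\,|t-t'|$. With $\ell=m$, this and (9) give $\rho^2+\zeta^2\le Cdh^2$.

Next use the identity
$$\Omega^i-\Omega^\tau=-\Omega^\tau(\Sigma^i-\Sigma^\tau)\Omega^\tau+(\Omega^i-\Omega^\tau)\Sigma^i(\Omega^i-\Omega^\tau).$$
The columns of $\Omega^\tau$ have $\ell_1$ norm at most $C\sqrt d$. Each entry of the first term is therefore a multiple of $t_i-\tau$ up to an error $Cdh^2$. The entries of the second term are at most $Cdh^2$ by (9).

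The weights $w_i=m^{-1}e_1'(\operatorname{avg}\phi_j\phi_j')^{-1}\phi_i$ reproduce the value at $\tau$ of every affine function and satisfy $|w_i|\le C/m$. Theorem 8, applied after rescaling, gives
$$\max_{a,b}|\tilde\omega_{ab}-\omega^\tau_{ab}|\le C\big\{\sqrt{(\log p)/m}+d(\log p)/m+dh^2\big\}.$$
Take $m=\lceil n\sqrt{\kappa_n/d}\rceil$. The sample size condition ensures $\ell_0\le m\le n$, and the bound is at most $C\kappa_n$. Thresholding at this level proves the corollary. □

## 6 Discussion

We have shown that a sparse time-varying graph can be learned when no two observations have similar distributions. For fixed degree and persistent signs, the entire cost of arbitrary fluctuations is the factor $(\log(1/\kappa))^{(d-1)/2}$ in the sample size. The exponent counts the $d-1$ other neighbors of a node, which must be held near zero to isolate an edge.

Some questions remain open here. The bounds of Theorems 1 and 6 match only up to constants that depend on $d$, and the procedures of Sections 2 and 3 are polynomial time only for bounded degree. The power of the logarithm in Theorem 5 exceeds the one in Theorem 6(ii). We do not claim that Theorem 8 is optimal in $d$. When the degree grows but the columns of $\Omega^t$ have bounded $\ell_1$ norms, the rate of Lu et al. (2018) can be better than that of Corollary 9. Finally, our tuning parameters use $\Lambda$, $d$ and the window length, and it would be useful to choose them from the data.

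## Supplementary material

### Technical results of Section 5.1

#### Some deviation results

**Lemma 12.** *Let $X$ be an $r\times k$ matrix with independent centered Gaussian rows, where $k\le r/4$.*

*(a) If the row covariances have norm at most $\sigma^2$, then $\mathbb E\exp\{\|X\|^2/(16\sigma^2)\}\le e^r$.*

*(b) If their eigenvalues lie in $[1/\Lambda,\Lambda]$, then $\mathbb P[\sigma_{\min}(X)\le t\sqrt r]\le(Ct)^{r/2}$ for all $t>0$.*

*Proof.* For a $1/2$-net of the unit sphere with at most $5^k$ points, $\|X\|\le2\max_v\|Xv\|$. Each point satisfies $\mathbb E\exp\{\|Xv\|^2/(4\sigma^2)\}\le2^{r/2}$. This gives (a).

For (b) we may assume that $t$ is small. By (a), $\mathbb P[\|X\|>\sqrt r/t]\le t^r$. Outside this event, $\sigma_{\min}(X)\le t\sqrt r$ forces $\|Xv\|\le2t\sqrt r$ for some $v$ in a $t^2$-net with at most $(3/t^2)^k$ points. The density of $Xv$ is at most $C^r$, so each such event has probability at most $(Ct)^r$. A union bound finishes the proof. □

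Each fold of a block has between $\ell/6$ and $\ell$ observations, and at least $10s$. By (b) we can fix $c_0$ so that $\mathbb P[I_k(A)=0]\le e^{-\ell}$ whenever $|A|\le2s+2$.

Let $\gamma^k_{jc}(A)$ be the population regression coefficient under $\Sigma_k$, and put $Q_A(j,c)=L^{-1}\sum_k\gamma_{jc}^k(A)^2$.

**Lemma 13.** *With probability at least $1-p^{-5}$, the following holds for every $A$ with $|A|\le2s+2$ and every set of at most $d$ pairs $(j,c)$ that share the same $j$ or the same $c$. If $\hat Q$ and $Q$ are the sums of $\hat Q_A$ and $Q_A$ over that set, then*
$$|\hat Q-Q|\le Q/2+C\varepsilon .$$

*Proof.* Fix $A$ and the pairs, and let $B$ be the set of their second coordinates. Write $x_B^i=(\Gamma^i)'x_A^i+\xi^i$, where $\Gamma^i=(\Sigma^i_{AA})^{-1}\Sigma^i_{AB}$. The residual $\xi^i$ is independent of $x^i_A$ and has covariance at most $\Lambda I$. If $\Gamma_k$ is the matrix corresponding to $\Sigma_k$, then $\|\Gamma_k\|\le\Lambda^2$, and $\|\Gamma^i-\Gamma_k\|\le C\rho_k$ in block $k$.

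In a fold with design $X$, the least squares estimate is $\Gamma_k+X^+Z+X^+\Xi$. Here $X^+=(X'X)^{-1}X'$, the rows of $Z$ are $(x_A^i)'(\Gamma^i-\Gamma_k)$, and the rows of $\Xi$ are $(\xi^i)'$. Denote the selected entries of these three matrices, in fold $f$, by $b_k$, $\Delta_k^f$ and $n_k^f$. Then
$$\hat Q=L^{-1}\sum_kI_k\langle b_k+\Delta_k^1+n_k^1,\ b_k+\Delta_k^2+n_k^2\rangle,\qquad Q=L^{-1}\sum_k\|b_k\|^2.$$
When $I_k=1$ we have $\|X^+\|^2\le C/\ell$. Given all the $x_A^i$, the vectors $I_kn^f_k$ are thus independent centered Gaussians with covariance at most $(C/\ell)I$. Each of the following four bounds fails with probability at most $Ce^{-t}$.

*Discarded blocks.* Put $y_k=\|b_k\|^2/\Lambda^4\in[0,1]$. Convexity gives $\mathbb Ee^{\ell y_k(1-I_k)}\le1+e^{-\ell}(e^{\ell y_k}-1)\le e^{y_k}$. By Markov's inequality,
$$L^{-1}\sum_k(1-I_k)\|b_k\|^2\le Q/\ell+Ct/m .$$

*Drift.* The selected entries lie in one row or column, so $I_k\|\Delta_k^f\|^2\le C\|Z\|^2/\ell$. Since $\rho_k\le\Lambda$, Lemma 12(a) and Jensen's inequality give $\mathbb Ee^{c\|Z\|^2}\le e^{C\ell\rho_k^2}$. Hence
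$$L^{-1}\sum_kI_k\|\Delta_k^f\|^2\le C(\rho^2+t/m).$$
The terms $\langle b_k,\Delta^f_k\rangle$ and $\langle\Delta^1_k,\Delta^2_k\rangle$ therefore contribute at most $Q/8+C(\rho^2+t/m)$ in absolute value.

*Terms linear in the noise.* Their sum is conditionally Gaussian, with variance at most $(C/m)(Q+L^{-1}\sum_{k,f}I_k\|\Delta_k^f\|^2)$. Its absolute value is at most $Q/8+C(\rho^2+t/m)$.

*The product of the noises.* Conditionally, $\sum_kI_k\langle n_k^1,n_k^2\rangle$ is distributed as $\sum_{j\le Ld}\lambda_jg_j\tilde g_j$, with independent standard normal $g_j,\tilde g_j$ and $|\lambda_j|\le C/\ell$. By Bernstein's inequality it contributes at most $C(\sqrt{dt/(m\ell)}+t/m)$.

There are at most $p^{Cd}$ choices of $A$ and the pairs. Taking $t=C'd\log p$ completes the proof. □

#### Proof of Proposition 10

If $T_a=V$, then $\Phi_a(T_a)=0$. Otherwise work on the event of Lemma 13 and write $\Phi=\Phi_a$. Put $v_k=u_k(N_a\cup\{a\})$ and $\Phi^*=\Phi(N_a\cup\{a\})$. Restricting $\Omega_ke_a$ to $N_a\cup\{a\}$ and using (9) shows that $\Phi^*\le C(\zeta^2+\rho^2)$. Let $\alpha=1/(3\Lambda^2)$.

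*Step 1.* Half the gradient of $f_k$ at $u_k(T)$ is $g_k=\Sigma_ku_k(T)-e_a$. It vanishes on $T$, and its coordinate $c\notin T$ equals $\gamma^k_{ac}(T)$. Strong convexity gives $f_k(v_k)\ge f_k(u_k(T))-\Lambda\|(g_k)_{N_a\setminus T}\|^2$. So some set of $d$ nodes outside $T$ has population score at least $(\Phi(T)-\Phi^*)/\Lambda$.

By Lemma 13, the set $B$ that is added has at least a third of this score, minus $C\varepsilon$. Moving from $u_k(T)$ by $-(g_k)_B/\Lambda$ lowers $f_k$ by at least $\|(g_k)_B\|^2/\Lambda$. Hence
$$\Phi(T')\le(1-\alpha)\Phi(T)+\alpha\Phi^*+C\varepsilon .$$

*Step 2.* The vector $u=u_k(T')$ has $u_a\in[1/\Lambda,\Lambda]$ and $u_j=-u_a\gamma^k_{ja}(A)$ for $j\in A$. Therefore
$$\sum_{j\in A\setminus N_a}Q_A(j,a)\le\Lambda^2L^{-1}\sum_k\|u_k(T')-v_k\|^2\le2\Lambda^3(\Phi(T')+\Phi^*).$$
Since $|A\setminus N_a|\ge s$, some $d$ of these nodes carry at most a fraction $d/s$ of the sum. By Lemma 13, the deleted set has at most three times their score, plus $C\varepsilon$. The gradient of $f_k$ vanishes on $T'$, so setting the deleted coordinates to zero raises the average of the $f_k$ by at most $\Lambda^3$ times the deleted score. Thus
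$$\Phi(T_{\rm new})\le\Phi(T')+6\Lambda^6(d/s)(\Phi(T')+\Phi^*)+C\varepsilon .$$

The choice of $s$ gives $6\Lambda^6d/s\le\alpha/2$. Combining the two steps,
$$\Phi(T_{\rm new})\le(1-\alpha/2)\Phi(T)+C(\Phi^*+\varepsilon).$$
Initially $\Phi(T)\le\Lambda$. After the prescribed number of rounds, the initial value contributes at most $\Lambda/m\le\Lambda\varepsilon$. □

#### Proof of Proposition 11

Condition on folds 1 and 2, so that $U$ is fixed. Consider a cell in block $k$. Its folds have size $r\asymp d$, and $|U|\le2s+2\le r/4$. We claim that
$$\|\mathbb E\hat u-u_k(U)\|\le C\rho_k,\qquad\|\operatorname{Cov}\hat u\|\le C(d^{-1}+\rho_k^2),\qquad\mathbb E\|\hat u\|^2\le C, \tag{10}$$
and likewise for $\hat v$.

The last bound follows from Lemma 12(b). For the others, write the rows of $X$ as $(\Sigma^i_{UU})^{1/2}g_i$ with standard normal $g_i$. Let $X_0$ have rows $\Sigma_0^{1/2}g_i$, where $\Sigma_0=(\Sigma_k)_{UU}$, and let $\hat u_0$ be computed from $X_0$. For fixed $v\ne0$,
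$$\frac{v'\Sigma_0^{-1}v}{v'(X_0'X_0)^{-1}v}\sim\chi^2_{r-|U|+1}$$
(Muirhead, 1982, Theorem 3.2.12). The moments of the inverse chi-square law and polarization give $\mathbb E\hat u_0=u_k(U)$ and $\|\operatorname{Cov}\hat u_0\|\le C/r$.

The matrix square root is Lipschitz on matrices with eigenvalues at least $1/\Lambda$. The rows of $X-X_0$ therefore have covariance at most $C\rho_k^2I$. Also,
$$\|\hat u-\hat u_0\|\le r\,\sigma_{\min}(X)^{-2}\sigma_{\min}(X_0)^{-2}(\|X\|+\|X_0\|)\,\|X-X_0\|.$$
Since $r\ge360$, Lemma 12 and Hölder's inequality give $\mathbb E\|\hat u-\hat u_0\|^2\le C\rho_k^2$. This proves (10).

*Bias.* For any $u,v$,
$$u_b+v_a-u'\Sigma^iv=\omega^i_{ab}-(u-\Omega_a^i)'\Sigma^i(v-\Omega^i_b).$$
The vectors $\hat u$, $\hat v$ and the data in fold 0 are independent, so $\mathbb EY$ is obtained by inserting $\mathbb E\hat u$ and $\mathbb E\hat v$. By (9) and (10), $\|\mathbb E\hat u-\Omega^i_a\|^2\le C\{\rho_k^2+f_k(u_k(U))\}$, and similarly for $\hat v$. As $U$ contains $T_a$ and $T_b$, the total bias over all cells is at most $C\{\rho^2+\Phi_a(T_a)+\Phi_b(T_b)\}$.

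*Variance.* Given $\hat u,\hat v$, the variance of $Y$ is at most $Cdm^{-2}\|\hat u\|^2\|\hat v\|^2$. Its conditional mean is
$$\Big(\sum_iw_i\Big)(\hat u_b+\hat v_a)-\hat u'\Big(\sum_iw_i\Sigma^i\Big)\hat v .$$
By independence and (10), this has variance at most $C(d/m)^2(d^{-1}+\rho_k^2)$. Summing over cells,
$$\sigma^2:=\sum\operatorname{Var}Y\le C(1+d\rho^2)/m .$$

*Clipping.* We have $|\mathbb EY|\le Cd/m$, and we fix $C_0$ so that $|\mathbb EY|\le R/2$. Clipping does not increase the variance. It changes the mean by at most $\mathbb E(|Y-\mathbb EY|-R/2)_+\le\operatorname{Var}(Y)/(2R)$. The total change is at most $\sigma^2/(2R)\le C(\sqrt{(\log p)/m}+\rho^2)$.

The cells are independent. By Bernstein's inequality, except with probability $p^{-7}$, the clipped sum deviates from its mean by at most
$$C\big(\sigma\sqrt{\log p}+R\log p\big)\le C\big\{\sqrt{(\log p)/m}+d(\log p)/m+\rho^2\big\}.$$
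A union bound over the pairs $(a,b)$ completes the proof. □
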